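# HOW MUCH EXPOSURE DOES A CERTIFIED UPDATE NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How weak can a residual signal be and still support a correction that is known to help? For linear smoothers in a fixed-design Gaussian model, a recent sufficient condition asks for exposure of order $v+\sqrt{vL}+L$, where $v$ is the noise-fitting dimension and $L$ is the search and confidence cost. We replace it with a sharp frontier that has no linear dimension term. The frontier is the Cramér transform of a quadratic form attached to the smoother. Above it, an explicit audit returns an update and a positive lower confidence bound on its gain, both computed from the same observations. For any single smoother, and any family with orthogonal ranges, no audit succeeds uniformly below it. For rank-$d$ projections with $1\ll L\ll d$, the critical exposure is $(2+o(1))\sqrt{dL}$. The main tool converts an e-value $E$ into a certified gain of about $(\sqrt{\log E}-\sqrt{\log(1/\delta)})^2$. We also show that certifying the gain $g$ of the best of $M$ smoothers costs order $\log M+\sqrt{g\log(1/\delta)}$, and that this rate is optimal.

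## 1 INTRODUCTION

A feature cross can be viewed as a proposed correction to a trained predictor. Anonymous (2027) studies this view in the residual model $y=\mu+\xi$ with $\xi\sim\mathcal N(0,I_n)$, where an update $u$ has gain

$$G(u;\mu)=\langle\mu,u\rangle-\tfrac12\|u\|^2 .$$

Each candidate $T$ has a smoother $A_T$, an exposure $\kappa_T=\mu^\top(2A_T-A_T^2)\mu$, a dimension $v_T=\operatorname{tr}A_T^2$, and a cost $L_T=\log(1/(\pi(T)\delta))$. Theorem 3.2 of that paper states that, with probability at least $1-\delta$,

$$G(A_Ty;\mu)\ge\tfrac14\kappa_T-C_0\big(v_T+\sqrt{v_TL_T}+L_T\big)\quad\text{for all }T. \tag{1}$$

This bound is one-sided. It also depends on the unknown $\mu$, so certification is left to a separate validation sample.

The update $A_Ty$ has expected gain $(\kappa_T-v_T)/2$, so it cannot avoid the term $v_T$. We therefore allow any update, and require in return that its gain be certified from $y$ alone.

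We first show that certifying a positive gain is exactly as hard as detecting $\mu\ne0$, and we quantify the gain that a given amount of evidence supports. Our main result, Theorem 3.1, then gives a frontier with matching leading constants on both sides. It implies a certified form of (1) with $1/4$ replaced by any constant below $1/2$. Finally, we determine the optimal rate at which a certificate approaches the gain of the best smoother.

**Related work.** The closest notion of certificate is the lower bound on a loss difference that underlies the c-value (Trippe et al., 2021). For a general pair of affine estimators, that bound is approximate, with a Berry–Esseen coverage error, and its power is examined through examples. Our certificates have finite-sample coverage, allow search over countable families, and come with minimax converses.

Aggregation methods compete with the best of $M$ affine estimators at cost $O(\log M)$ (Dalalyan & Salmon, 2012; Bellec, 2018), and Peng (2026) obtains optimal rates for convex aggregation. Applied to shrunken smoothers, these methods already avoid the linear dimension cost of *fitting*. They supply neither an observable certificate nor a sharp threshold.

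The scale $\sqrt{dL}+L$ is classical for *testing*, as are the Gaussian priors and truncated second moments in our converses (Baraud, 2002; Baraud et al., 2003; Ingster & Suslina, 2003). Aimoldin et al. (2026) show that removing a fixed fraction of a shift needs signal of order $d$. This is consistent with our results, which certify only a small fraction near the frontier.

Our conversion of e-values (Grünwald et al., 2024) uses the drift of Föllmer (1985). It is a frequentist, high-probability counterpart of Lehec's (2013) proof of the Gaussian logarithmic Sobolev inequality. Averaging sequential predictions over time comes from progressive mixtures (Catoni, 2004), and Brown et al. (2008) relate logarithmic and quadratic risk in expectation.

## 2 AN EVIDENCE VIEW OF CERTIFICATION

The noise level is known and scaled to one. Throughout, $0<\delta,\beta\le1/2$, and

$$\ell=\log(1/\delta),\qquad b=\log(1/\beta).$$

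The letter $C$ denotes a universal constant whose value may change between occurrences.

A **$\delta$-audit** is a possibly randomized map $y\mapsto(u,c)\in\mathbb R^n\times[0,\infty)$ such that

$$\Pr\nolimits_\mu\big(G(u;\mu)\ge c\big)\ge1-\delta\qquad\text{for every }\mu\in\mathbb R^n .$$

The audit *discovers* an update when $c>0$. It can always abstain by returning $(0,0)$.

**Proposition 2.1 (Discovery equals detection).** *For every $\delta$-audit, rejecting when $c>0$ is a level-$\delta$ test of $\mu=0$. Conversely, for every level-$\delta$ test $\varphi$ of $\mu=0$, some $\delta$-audit satisfies $\Pr_\mu(c>0)\ge\mathbb E_\mu\varphi$ for all $\mu\ne0$.*

This follows from Birnbaum's complete class theorem, and it does not say how large $c$ can be. To describe the size of a certificate, define

$$F(x,K,\ell)=\Big(\sqrt{(x-K)_+}-\sqrt\ell\Big)_+^2 .$$

Let $\mathsf c_\ell(x)$ be the largest $k^2$, over integers $k\ge1$, for which

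$$x\ge\Big(k+\sqrt{\ell+\log(k(k+1))}\Big)^2,$$

and set $\mathsf c_\ell(x)=0$ if there is no such $k$. This function is nondecreasing, and for $x\ge0$,

$$\mathsf c_\ell(x)\ge F(x,0,\ell)-C\sqrt{x\log(2+x)} . \tag{2}$$

**Theorem 2.2 (Evidence-to-gain conversion).** *Let $\psi:\mathbb R^n\to\mathbb R$ satisfy $\mathbb E_0e^{\psi(y)}\le1$ and $\mathbb E_0|\psi(y)|<\infty$. There is a map $h:\mathbb R^n\to\mathbb R^n$ such that*

$$c=\mathsf c_\ell(\psi(y)),\qquad u=\sqrt{2c}\,\frac{h(y)}{\|h(y)\|}$$

*is a $\delta$-audit, with the convention $0/0=0$.*

The direction is explicit. With $\omega$ standard Gaussian and $Z_t(x)=\mathbb E\,e^{\psi(x+\sqrt{1-t}\,\omega)}$,

$$h(y)=\int_0^1\mathbb E\,\nabla\log Z_t\big(ty+\sqrt{t(1-t)}\,\omega\big)\,dt . \tag{3}$$

Weighted averages of e-values are e-values. Candidate search therefore only subtracts $\log(1/\pi(T))$ from $\psi$, and it leaves the confidence term $\ell$ unchanged.

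## 3 DISCOVERABILITY HAS A SHARP FRONTIER

Let $\{A_T\}$ be a finite or countable family of nonzero symmetric matrices with $0\preceq A_T\preceq I_n$. Fix weights $\pi(T)>0$ with $\sum_T\pi(T)\le1$. Write

$$H_T=2A_T-A_T^2,\qquad \kappa_T=\mu^\top H_T\mu,\qquad g_T=\tfrac12(\kappa_T-v_T),$$

$$K_T=\log\frac1{\pi(T)},\qquad L_T=K_T+\ell .$$

Define the *exposure index*

$$\mathcal J_T(\kappa)=\sup_{0\le\gamma<1/\|H_T\|_{\rm op}}\ \tfrac12\big[\gamma\kappa+\gamma\operatorname{tr}H_T+\log\det(I-\gamma H_T)\big].$$

This is the Cramér transform of $\xi^\top H_T\xi-\operatorname{tr}H_T$. It increases continuously and strictly from $0$ to $\infty$.

### 3.1 Matching sufficient and necessary conditions

**Theorem 3.1 (Sharp exposure–cost frontier).**

*(a) There is a $\delta$-audit, depending only on the family, $\pi$ and $\delta$, with the following property. For every $\mu$, $T$, $\beta$ and $0\le x\le\mathcal J_T(\kappa_T)$, with probability at least $1-\beta$,*

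$$c\ge F(x,K_T,\ell)-C\sqrt{x\,(b+\log(2+x))}. \tag{4}$$

*Moreover,*

$$\mathcal J_T(\kappa_T)\ge L_T+C\big(\sqrt{L_Tb}+b\big)\quad\Longrightarrow\quad\Pr\nolimits_\mu(c>0)\ge1-\beta . \tag{5}$$

*(b) Suppose the $A_T$ have mutually orthogonal ranges and $\sum_T\pi(T)=1$. Let $k_T>0$ satisfy*

$$\mathcal J_T(k_T)\le L_T-C\big(\sqrt{L_Tb}+b\big)\qquad\text{for every }T.$$

*Then for every $\delta$-audit there are $T$ and $\mu$ with $\kappa_T\ge k_T$ and $\Pr_\mu(c>0)\le\delta+2\beta$.*

Part (b) allows arbitrary spectra and weights, and it covers every single smoother. In these cases the frontier is $\mathcal J_T(\kappa_T)=L_T$, up to a window of order $\sqrt{L_T}$.

**Lemma 3.2 (Size of the index).** *Let $d_T=\operatorname{tr}H_T^2$, so that $v_T\le d_T\le4v_T$. Then*

$$\mathcal J_T(\kappa)\ge\tfrac12\big[\kappa-d_T\log(1+\kappa/d_T)\big],$$

*with equality for projections. In particular, $\kappa\ge2\sqrt{d_TL}+2L$ implies $\mathcal J_T(\kappa)\ge L$. Also, for $0<\epsilon<1$,*

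$$\mathcal J_T(\kappa_T)\ge\max\Big\{\tfrac12g_T,\ \tfrac{1-\epsilon}2\kappa_T-2v_T\log\tfrac1\epsilon\Big\}.$$

To compare with (1), run the audit at level $\delta/2$ and take $\beta=\delta/2$. Apply (4) and the last bound of the lemma to the best candidate, which is nonrandom. For every $0<\epsilon<1/2$, with probability at least $1-\delta$,

$$G(u;\mu)\ \ge\ c\ \ge\ \sup_T\Big\{\big(\tfrac12-\epsilon\big)\kappa_T-C_\epsilon(v_T+L_T)\Big\}.$$

The constant $1/2$ cannot be exceeded, because $G\le\|\mu\|^2/2$.

### 3.2 Why refinement costs only a square root

For a rank-$d$ projection, the frontier reads

$$\kappa-d\log(1+\kappa/d)=2L .$$

Thus $\kappa\sim2\sqrt{dL}$ when $1\ll L\ll d$, and $\kappa\sim2L$ when $L\gg d$.

The unit-step projection has positive gain with probability $\Pr(\chi^2_d<\kappa)$ (Anonymous, 2027, Theorem 4.2), so it needs $\kappa\approx d$. Splitting each cell of a cross into $r$ cells multiplies that requirement by $r$. In the regime $1\ll L\ll d$, the optimal requirement grows only by $\sqrt r$, and Theorem 3.1(b) shows that this factor is unavoidable over the refined space.

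## 4 HOW MUCH GAIN CAN BE CERTIFIED?

### 4.1 Limits for every audit

Write $x^\flat=\frac12(\sqrt{2x}-4)_+^2$. Then $x^\flat\sim x$ as $x\to\infty$, and $x^\flat\ge x/4$ for $x\ge32$.

**Theorem 4.1 (Largest possible certificate).** *Let $M\ge1$ and $K=\log M$.*

*(a) For every $\kappa>0$ there are $M$ rank-one projections such that, for every $\delta$-audit, some $\mu$ has $\max_T\kappa_T=\kappa$ and*

$$\Pr\nolimits_\mu\big(c>F(\kappa/2,K^\flat,\ell^\flat)\big)\le2\delta+\tfrac1{20}.$$

*(b) For all $g,\epsilon>0$ there are $M$ smoothers with $v_T=2g$ such that, for every $\delta$-audit, some $\mu$ has $\max_Tg_T\ge g-\epsilon$ and*

$$\Pr\nolimits_\mu\big(c>F(g,2K^\flat,2\ell^\flat)+\epsilon\big)\le2\delta+\tfrac1{20}.$$

A rank-one projection has index $\kappa/2-\frac12\log(1+\kappa)$. Part (a) therefore shows that the whole function $F$ in (4) is optimal to first order.

Part (b) uses expected gain as the benchmark. Since $\mathcal J_T(\kappa_T)\ge g_T/2$, the two theorems place the worst-case discovery threshold at $g=2(K+\ell)$, to first order as $\delta\to0$. Above that threshold, (4) attains at least half of the limit in (b), again to first order.

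### 4.2 Certificates that approach the full gain

The original directions $A_Ty$ can all be certified at once. Let

$$\widehat g_T=\tfrac12y^\top H_Ty-\operatorname{tr}A_T$$

be the usual Mallows–Stein unbiased estimate of $g_T$.

**Proposition 4.2 (Simultaneous certificates).** *Set $c_T=2\,\mathsf c_{L_T}(\widehat g_T/2)$ and $u_T=\sqrt{2c_T}\,A_Ty/\|A_Ty\|$. For every $\mu$, with probability at least $1-\delta$,*

$$G(u_T;\mu)\ge c_T\qquad\text{for all }T.$$

*For each $T$, we have $\widehat g_T\ge g_T-\sqrt{2(\kappa_T+2v_T)b}$ with probability at least $1-\beta$.*

When $v_T=O(g_T)$, this certifies $(\sqrt{g_T}-\sqrt{2L_T})_+^2$ to first order, which matches Theorem 4.1(b) if $K=o(g)$. Its search cost is of order $\sqrt{g_TK_T}$. The next result reduces that cost to order $K_T$. It also competes with the best step size, whose gain is

$$g_T^\star=\max_{0\le s\le1}\mathbb E_\mu G(sA_Ty;\mu)\ \ge\ g_T .$$

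**Theorem 4.3 (Certified oracle inequality).** *There is a $\delta$-audit such that, for every $\mu$, $T$ and $\beta$, with probability at least $1-\beta$,*

$$c\ \ge\ g_T^\star-30K_T-C\sqrt{g_T^\star(\ell+b)} .$$

The smoothers need not commute, and no dimension appears. Both remainder terms are necessary, up to constants, for $K,\ell\ge32$. Indeed, the limit in Theorem 4.1(b) satisfies

$$g-F(g,2K^\flat,2\ell^\flat)\ge\min\Big\{g,\ \max\big(2K^\flat,\sqrt{2g\ell^\flat}\big)\Big\}.$$

The construction applies $Q$-aggregation (Dai et al., 2012; Bellec, 2018) to a noisy copy of $y$. It evaluates the result on a complementary copy, as in data fission and the coupled bootstrap (Leiner et al., 2021; Oliveira et al., 2021). Adding noise can cost a constant fraction of the gain. We avoid this loss by averaging over the added noise and correcting the aggregation penalty for that averaging.

## 5 CONCLUSION

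In the Gaussian residual model, a useful update can be certified as soon as the residual can be detected. The exposure needed is governed by a Cramér transform, and in high dimension it grows as the square root of the fitting dimension. Far above the frontier, search adds only a logarithmic cost to the certificate, as it does to estimation.

## REFERENCES

A. Aimoldin, Y. Chen, A. Mussabayeva, and X. Liu. Detecting a shift is not enough: Exact minimax limits of linear representation repair. arXiv:2610.08069, 2026.

Anonymous. When are feature crosses discoverable? Under review at ICLR, 2027.

Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8, 2002.

Y. Baraud, S. Huet, and B. Laurent. Adaptive tests of linear hypotheses by model selection. *Ann. Statist.*, 31, 2003.

P. C. Bellec. Optimal bounds for aggregation of affine estimators. *Ann. Statist.*, 46, 2018.

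A. Birnbaum. Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Ann. Math. Statist.*, 26, 1955.

C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 30, 1975.

L. D. Brown, E. I. George, and X. Xu. Admissible predictive density estimation. *Ann. Statist.*, 36, 2008.

O. Catoni. *Statistical Learning Theory and Stochastic Optimization*. Springer, 2004.

D. Dai, P. Rigollet, and T. Zhang. Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.*, 40, 2012.

D. L. Donoho. De-noising by soft-thresholding. *IEEE Trans. Inform. Theory*, 41, 1995.

H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*. Springer, 1985.

P. Grünwald, R. de Heide, and W. M. Koolen. Safe testing. *J. R. Stat. Soc. B*, 86, 2024.

Y. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

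B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28, 2000.

J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 49, 2013.

J. Leiner, B. Duan, L. Wasserman, and A. Ramdas. Data fission: Splitting a single data point. arXiv:2112.11079, 2021.

T. K. Matthes and D. R. Truax. Tests of composite hypotheses for the multivariate exponential family. *Ann. Math. Statist.*, 38, 1967.

N. L. Oliveira, J. Lei, and R. J. Tibshirani. Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447, 2021.

J. Peng. Optimal rates for aggregation of affine estimators. arXiv:2609.07166, 2026.

B. L. Trippe, S. K. Deshpande, and T. Broderick. Confidently comparing estimates with the c-value. arXiv:2102.09705, 2021.

## A APPENDIX OVERVIEW

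Appendix B proves two auxiliary lemmas and then the results in the order stated. Appendix C records what the results do not cover.

## B PROOFS

### B.1 Two auxiliary lemmas

The first lemma is standard; compare Laurent & Massart (2000).

**Lemma B.1 (Gaussian quadratics).** *Let $X=\zeta^\top B\zeta+a^\top\zeta+a_0$, with $\zeta$ standard Gaussian and $B$ symmetric. Let $V=\operatorname{Var}X=2\|B\|_F^2+\|a\|^2$ and $\rho\ge2\lambda_{\max}(B)_+$. For $\lambda\ge0$ with $\rho\lambda<1$,*

$$\log\mathbb Ee^{\lambda(X-\mathbb EX)}\le\frac{\lambda^2V}{2(1-\rho\lambda)} .$$

*Hence $X\le\mathbb EX+\sqrt{2Vb}+\rho b$ with probability at least $1-e^{-b}$.*

*Proof.* Diagonalize $B$, and let $t_i\le\rho\lambda$ be the eigenvalues of $2\lambda B$. The left side equals

$$\frac12\sum_i\Big[-t_i-\log(1-t_i)+\frac{\lambda^2a_i^2}{1-t_i}\Big].$$

Use $-t-\log(1-t)\le t^2/(2(1-t_+))$. The tail bound is the usual Chernoff consequence. □

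**Lemma B.2 (From exponential moments to certificates).** *Fix $\mu$ and $\alpha>0$. Suppose random $\psi\in\mathbb R$ and $h\in\mathbb R^n$ satisfy*

$$\mathbb E\exp\Big\{\theta\Big[\psi-\frac1\alpha\Big(\langle\mu,h\rangle-\frac{1-\theta}2\|h\|^2\Big)\Big]\Big\}\le1\qquad\text{for all }\theta\in(0,1). \tag{6}$$

*Let $c=\alpha\,\mathsf c_\ell(\psi)$ and $u=\sqrt{2c}\,h/\|h\|$. Then $\Pr(G(u;\mu)<c)\le e^{-\ell}$.*

*Proof.* Put $\Gamma=\langle\mu,h\rangle_+^2/(2\alpha\|h\|^2)$, with $\Gamma=0$ if $h=0$. Maximizing the inner bracket of (6) over the length of $h$ gives

$$\mathbb E\exp\Big\{\theta\psi-\frac\theta{1-\theta}\Gamma\Big\}\le1 .$$

For $k\ge1$, take $s_k=\sqrt{\ell+\log(k(k+1))}$ and $\theta=s_k/(k+s_k)$. On the event $\{\Gamma\le k^2,\ \psi\ge(k+s_k)^2\}$, the exponent is at least $s_k(k+s_k)-s_kk=s_k^2$. This event therefore has probability at most $e^{-\ell}/(k(k+1))$. These bounds sum to $e^{-\ell}$.

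Outside the union of these events, either $c=0$ and $u=0$, or $\alpha\Gamma>c$. In the second case $\langle\mu,h\rangle/\|h\|>\sqrt{2c}$, so $G(u;\mu)\ge2c-c=c$. □

### B.2 Proof of Proposition 2.1

*Proof.* Since $G(u;0)\le0$, every audit has $\Pr_0(c>0)\le\delta$.

For the converse we use the complete class theorem (Birnbaum, 1955; Matthes & Truax, 1967). It states that for every test $\varphi$ of $\mu=0$ there is a convex set $\mathcal K$ with

$$\Pr\nolimits_0(y\notin\mathcal K)\le\mathbb E_0\varphi,\qquad\Pr\nolimits_\mu(y\notin\mathcal K)\ge\mathbb E_\mu\varphi\quad(\mu\ne0).$$

The set is nonempty. We may take it closed, because its boundary is Lebesgue null.

Let $\Pi y$ be the projection of $y$ onto $\mathcal K$. As in soft thresholding (Donoho, 1995), set $u=y-\Pi y$, and let $c=\|u\|^2/2$. Then $c>0$ exactly when $y\notin\mathcal K$.

With probability at least $1-\delta$ we have $\xi\in\mathcal K$, and then $\langle\xi-\Pi y,u\rangle\le0$. Since $\mu=u+\Pi y-\xi$, this gives $\langle\mu,u\rangle\ge\|u\|^2$, so $G(u;\mu)\ge c$. □

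### B.3 Proof of Theorem 2.2 and inequality (2)

*Proof.* Realize $y$ as $Y_1$, where under $\Pr_\mu$ the process $W_t=Y_t-t\mu$ is a standard Brownian motion on $[0,1]$. The path density with respect to $\Pr_0$ is $\exp(\langle\mu,Y_1\rangle-\|\mu\|^2/2)$. Hence all these laws are equivalent, and the law of the path given $Y_1=y$ is the same Brownian bridge for every $\mu$.

Under $\Pr_0$, the process $M_t=Z_t(Y_t)=\mathbb E_0[e^{\psi(Y_1)}\mid\mathcal F_t]$ is a strictly positive continuous martingale with $M_0\le1$. By martingale representation,

$$\log M_t=\log M_0+\int_0^t\langle m_s,dY_s\rangle-\frac12\int_0^t\|m_s\|^2ds, \tag{7}$$

and Itô's formula identifies $m_s=\nabla\log Z_s(Y_s)$ for $s<1$.

Let $\tau_k$ be the first time $\int_0^t\|m_s\|^2ds$ reaches $k$, capped at $1$. By (7) and conditional Jensen,

$$\frac12\mathbb E_0\int_0^{\tau_k}\|m_s\|^2ds=\log M_0-\mathbb E_0\log M_{\tau_k}\le-\mathbb E_0\psi<\infty .$$

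Letting $k\to\infty$ shows that $\bar m=\int_0^1m_s\,ds$ is square integrable under $\Pr_0$. So $h(y)=\mathbb E[\bar m\mid Y_1=y]$ is defined for almost every $y$, does not depend on $\mu$, and equals (3).

Identity (7) also holds almost surely under $\Pr_\mu$. Substitute $dY=\mu\,dt+dW$, and use $\log M_0\le0$ and $\int_0^1\|m_s\|^2ds\ge\|\bar m\|^2$. For $0<\theta<1$ this yields

$$\theta\Big[\psi(y)-\langle\mu,\bar m\rangle+\frac{1-\theta}2\|\bar m\|^2\Big]\le\theta\int_0^1\langle m_s,dW_s\rangle-\frac{\theta^2}2\int_0^1\|m_s\|^2ds .$$

The exponential of the right side is the terminal value of a nonnegative local martingale started at one, so its expectation is at most one. The exponential of the left side is convex in $\bar m$. Jensen's inequality given $Y_1$ therefore proves (6) with $\alpha=1$, and Lemma B.2 proves the theorem.

For (2), let $k=\big\lfloor\sqrt x-\sqrt{\ell+2\log(1+\sqrt x)}\big\rfloor$. If $k\ge1$, then $k(k+1)\le(1+\sqrt x)^2$, so $k$ is admissible in the definition of $\mathsf c_\ell(x)$. In all cases,

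$$\sqrt{\mathsf c_\ell(x)}\ge(\sqrt x-\sqrt\ell)_+-1-\sqrt{2\log(1+\sqrt x)} .$$

Now use $(a-e)_+^2\ge a^2-2ae$ for $a,e\ge0$. □

### B.4 Proof of Theorem 3.1

*Proof.* Fix a candidate and suppress its subscript. For $k>0$, let $\gamma$ attain the supremum defining $\mathcal J(k)$, and let $t_1,\dots,t_n\in[0,1)$ be the eigenvalues of $\gamma H$. Stationarity gives

$$q:=\gamma k=\sum_i\frac{t_i^2}{1-t_i},\qquad 2\mathcal J(k)=\sum_i\sum_{p\ge2}\Big(1-\frac1p\Big)t_i^p\ \ge\ \frac q2 .$$

Define

$$S_k(y)=\tfrac\gamma2\,y^\top Hy+\tfrac12\log\det(I-\gamma H).$$

Then $e^{S_k}$ is the likelihood ratio, against $\Pr_0$, of the mixture with prior $\mu\sim\mathcal N(0,\gamma H(I-\gamma H)^{-1})$. In particular, $\mathbb E_0e^{S_k}=1$.

For fixed $\mu$, put $a=\frac\gamma2(\mu^\top H\mu-k)$. Using $\sum_it_i^2\le q\le4\mathcal J(k)$ and $\gamma H\preceq I$,

$$\mathbb E_\mu S_k=\mathcal J(k)+a,\qquad\operatorname{Var}_\mu S_k=\tfrac12\sum_it_i^2+\|\gamma H\mu\|^2\le6\mathcal J(k)+2a . \tag{8}$$

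**Part (a).** For integers $j\ge1$, let $S_{T,j}$ be this statistic for candidate $T$ at $k=\mathcal J_T^{-1}(j)$. Set

$$\psi=\log\sum_T\sum_{j\ge1}\frac{\pi(T)}{j(j+1)}\,e^{S_{T,j}} .$$

Then $\mathbb E_0e^\psi\le1$. Also $\psi$ is bounded below by a constant and above by $\|y\|^2/2$. Theorem 2.2 gives a $\delta$-audit with $c=\mathsf c_\ell(\psi)$.

If $x<\max(1,b)$, then (4) is trivial, since $F\le x$ and $c\ge0$. Otherwise take $j=\lfloor x\rfloor$, so that $a\ge0$ in (8). Apply Lemma B.1 to $-S_{T,j}$ with $\rho=0$. With probability at least $1-\beta$,

$$S_{T,j}\ge j+a-\sqrt{12jb}-2\sqrt{ab}\ge x-1-\sqrt{12xb}-b .$$

The weight $1/(j(j+1))$ costs at most $2\log(1+x)$. On the same event, therefore,

$$\psi\ge x-K_T-C'\sqrt{xb} \tag{9}$$

for a universal $C'$. The function $F$ is $1$-Lipschitz in its first argument, so (2) gives (4).

For (5), note that $c>0$ once $\psi\ge(1+\sqrt{\ell+\log2})^2=\ell+O(\sqrt\ell)$. Put $r=\sqrt{L_Tb}+b$ and $x=L_T+Cr$. Then $\sqrt{xb}\le(1+\sqrt C)r$, so (9) gives

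$$\psi\ge\ell+\big(C-C'(1+\sqrt C)\big)r .$$

Since $r\ge\sqrt{\ell\log2}$, this suffices for large $C$.

**Part (b).** We first construct a prior for one candidate, with $k=k_T$. Under the Gaussian prior above,

$$Q:=\gamma\mu^\top H\mu=\sum_i\lambda_i\zeta_i^2,\qquad\lambda_i=\frac{t_i^2}{1-t_i},\qquad\mathbb EQ=q,$$

where $\zeta$ is standard Gaussian.

The variable $X=Q-q$ satisfies $\mathbb EX^4\le15(\mathbb EX^2)^2$. Hölder's inequality then gives $(\mathbb E|X|)^2\ge\mathbb EX^2/15$. Also $\mathbb E|X|=2\mathbb EX_+\le2\sqrt{\mathbb EX^2\Pr(X>0)}$. Hence $\Pr(X>0)\ge1/60$, and the same argument applies to $-X$. Thus $p=\Pr(Q\le q)$ lies in $[1/60,59/60]$.

The map $\zeta\mapsto\sqrt Q$ is $\sqrt q$-Lipschitz. By Gaussian isoperimetry (Borell, 1975), the $s$-neighborhood of a set of measure $p$ has measure at least $\Phi(\Phi^{-1}(p)+s)$, where $\Phi$ is the normal distribution function. Consequently,

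$$p_0:=\Pr\big(q<Q\le(\sqrt q+1)^2\big)\ge\Phi\big(\Phi^{-1}(p)+q^{-1/2}\big)-p\ge\frac1{C'\sqrt{1+q}} .$$

Condition the prior on this shell. Let $P_T$ be the resulting law of $y$, and let $\Lambda_T=dP_T/d\Pr_0$. Then $\Lambda_T\le e^{S_k}/p_0$. Every $\mu$ in the shell has $\kappa_T\ge k_T$ and $0\le a\le\sqrt q+\frac12$. By (8) and Lemma B.1 with $\rho=1$,

$$\log\Lambda_T\le\mathcal J_T(k_T)+C''\Big(\sqrt{\mathcal J_T(k_T)\,b}+b\Big)$$

with $P_T$-probability at least $1-\beta$. For large $C$, the hypothesis makes the right side at most $L_T-2b$.

Now combine the candidates. Define

$$\widetilde\Lambda=\sum_T\pi(T)\,\Lambda_T\,\mathbf 1\{\Lambda_T\le\beta^2e^{L_T}\}.$$

Each $\Lambda_T$ depends only on the projection of $y$ onto the range of $A_T$. The summands are therefore independent under $\Pr_0$, and

$$\mathbb E_0\widetilde\Lambda\le1,\qquad\operatorname{Var}_0\widetilde\Lambda\le\sum_T\pi(T)^2\beta^2e^{L_T}=\beta^2/\delta .$$

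Let $\varphi(y)=\Pr(c>0\mid y)$, so that $\mathbb E_0\varphi^2\le\mathbb E_0\varphi\le\delta$. By Cauchy–Schwarz,

$$\sum_T\pi(T)\,\mathbb E_{P_T}\varphi\le\beta+\mathbb E_0[\varphi\widetilde\Lambda]\le\beta+\delta+\sqrt{\delta\cdot\beta^2/\delta}=\delta+2\beta .$$

Some $\mu$ in one of the shells has discovery probability no larger than this average. □

### B.5 Proof of Lemma 3.2

*Proof.* An eigenvalue $a$ of $A_T$ gives the eigenvalue $h=2a-a^2$ of $H_T$, and $a\le h\le\min(1,2a)$. For $0\le\gamma<1$, the power series of the logarithm gives

$$\gamma h+\log(1-\gamma h)\ge h^2\big(\gamma+\log(1-\gamma)\big),$$

with equality for $h\in\{0,1\}$. Hence $2\mathcal J_T(\kappa)\ge\gamma\kappa+d_T(\gamma+\log(1-\gamma))$. The maximizer $\gamma=\kappa/(\kappa+d_T)$ gives the first claim, and $\gamma=1-\epsilon$ gives the bound involving $\epsilon$.

For $\kappa=2\sqrt{d_TL}+2L$, put $s=\sqrt{L/d_T}$. Then $1+\kappa/d_T=1+2s+2s^2\le e^{2s}$, so $\mathcal J_T(\kappa)\ge L$.

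Finally, take $\gamma=1/2$ in the definition of $\mathcal J_T$. Since $1-h/2=1-a+a^2/2\ge e^{-a}$, we have $h/2+\log(1-h/2)\ge-a^2/2$. Thus $\mathcal J_T(\kappa_T)\ge(\kappa_T-v_T)/4=g_T/2$. □

### B.6 Proof of Theorem 4.1

*Proof.* Let $r^2=\kappa$ in (a) and $r^2=g$ in (b). Define nonnegative $r_1,r_0,r'$ by

$$r_1^2=\min(r^2,2K^\flat),\qquad r_0^2=r^2-r_1^2,\qquad r'=\big(r_0-\sqrt{2\ell^\flat}\big)_+ .$$

**A testing bound.** On $\mathbb R^{M+1}$ with basis $e_0,\dots,e_M$, consider

$$P=\frac1M\sum_{j=1}^M\mathcal N(r_0e_0+r_1e_j,I),\qquad P''=\mathcal N(r_0e_0,I),\qquad P'=\mathcal N(r'e_0,I).$$

We claim that every test of level $2\delta$ under $P'$ has power at most $2\delta+0.011$ under $P$.

For a Gaussian shift of size $0<s\le\sqrt{2x}-4$, the log-likelihood ratio under the shifted law is $s^2/2+sN$, with $N$ standard normal. It is at most $x-8$ unless $N>4$.

Take $x=\ell$. If $r_0>r'$, the power under $P''$ is at most $\Pr(N>4)+2\delta e^{\ell-8}<0.001$. If $r_0=r'$, it is at most $2\delta$.

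Next take $x=K$. If $r_1=0$, then $P=P''$. Otherwise $\Lambda=dP/dP''$ is an average of $M$ likelihood ratios that are independent under $P''$. Form $\widetilde\Lambda$ by replacing each ratio with zero when it exceeds $Me^{-8}$. Under $P''$, we have $1-\mathbb E\widetilde\Lambda\le\Pr(N>4)$ and $\operatorname{Var}\widetilde\Lambda\le e^{-8}$. Hence

$$\mathrm{TV}(P,P'')=\mathbb E(1-\Lambda)_+\le\mathbb E(1-\widetilde\Lambda)_+\le\Pr(N>4)+\tfrac12e^{-4}<0.01 .$$

This proves the claim.

**Part (a).** Let $A_j$ project onto $\mu_j=r_0e_0+r_1e_j$, so that $\mu_j$ has maximal exposure $\kappa$. At $\mu=r'e_0$, no update has gain above $r'^2/2=F(\kappa/2,K^\flat,\ell^\flat)$. Thus $P'(c>r'^2/2)\le\delta$. The claim bounds the average of $\Pr_{\mu_j}(c>r'^2/2)$ over $j$, and some $\mu_j$ does no better than the average.

**Part (b).** Replace each coordinate by a block of dimension $d$, with orthogonal projections $\Pi_0,\dots,\Pi_M$. Put $\tau(s)=s\sqrt{2/d}$ and

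$$A_j=\tau(r_0)\Pi_0+\tau(r_1)\Pi_j .$$

For large $d$ these are contractions, and $v_j=2g$. Redefine $P$, $P''$ and $P'$ as the laws of $y$ under the respective priors

$$\mathcal N(0,A_j)\ \text{with $j$ uniform},\qquad\mathcal N(0,\tau(r_0)\Pi_0),\qquad\mathcal N(0,\tau(r')\Pi_0).$$

Let $d\to\infty$ with all other parameters fixed, and set $X_i=(\|\Pi_iy\|^2-d)/\sqrt{2d}$. When block $i$ has prior variance $\tau(s)$, the variable $X_i$ converges in law to $\mathcal N(s,1)$. The log-likelihood ratio of prior variance $\tau=\tau(s)$ against zero on that block is

$$\frac{\tau\|\Pi_iy\|^2}{2(1+\tau)}-\frac d2\log(1+\tau)=sX_i-\frac{s^2}2+o_P(1).$$

So the likelihood ratios converge in law to those of the shift model. The proof of the claim used only one tail probability of $dP''/dP'$ and the expectation of $(1-\Lambda)_+$. Both converge. For large $d$, the claim therefore holds for all tests with $0.02$ in place of $0.011$.

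Under the third prior, the posterior of $\mu$ is symmetric about

$$\widehat\mu=\frac{\tau(r')}{1+\tau(r')}\Pi_0y .$$

Given $(y,u,c)$, we thus have $G(u;\mu)\le G(u;\widehat\mu)\le\|\widehat\mu\|^2/2$ with probability at least $1/2$. Validity of the audit forces $P'(c>\|\widehat\mu\|^2/2)\le2\delta$. Hence

$$P\big(c>\|\widehat\mu\|^2/2\big)\le2\delta+0.02 .$$

Under the first prior, the law of large numbers gives, in probability,

$$\tfrac12\|\widehat\mu\|^2\to r'^2=F(g,2K^\flat,2\ell^\flat),\qquad g_j\to r_0^2+r_1^2=g .$$

Condition on $g_j\ge g-\epsilon$, an event of prior probability $1-o(1)$. Some $\mu$ in this event has $\Pr_\mu(c>r'^2+\epsilon)\le2\delta+0.02+o(1)$. The $o(1)$ terms do not depend on the audit, so one large $d$ works for all audits. □

### B.7 Proof of Proposition 4.2

*Proof.* For $y\sim\mathcal N(m,1)$ and $x\ge0$,

$$-\tfrac12(y-m)^2+xy(y-m)-x^2y^2=-\tfrac12\big((1-x)y-m\big)^2-\tfrac12x^2y^2 .$$

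The right side is a nonpositive quadratic in $y$ with leading coefficient $-\frac12(1-2x+2x^2)$. Integrating gives

$$\mathbb E\,e^{xy(y-m)-x^2y^2}\le(1-2x+2x^2)^{-1/2}\le e^x .$$

By diagonalization, every matrix $X\succeq0$ satisfies

$$\mathbb E_\mu\exp\big\{\langle\xi,Xy\rangle-\operatorname{tr}X-\|Xy\|^2\big\}\le1 .$$

With $X=\theta A_T/2$, this is (6) for $\alpha=2$, $\psi=\widehat g_T/2$ and $h=A_Ty$. Apply Lemma B.2 with $L_T$ in place of $\ell$, and use $\sum_Te^{-L_T}\le\delta$.

For the last claim, $\operatorname{Var}\widehat g_T=\frac12\operatorname{tr}H_T^2+\|H_T\mu\|^2\le2v_T+\kappa_T$. Apply Lemma B.1 to $-\widehat g_T$ with $\rho=0$. □

### B.8 Proof of Theorem 4.3

*Proof.* **A grid of steps.** Consider all matrices $sA_T$ with

$$s=\frac{i}{k\sqrt{1+v_T}}\le1,\qquad i,k\in\{1,2,\dots\},$$

and give each the weight $\pi(T)/(i(i+1)k(k+1))$. Enumerate them as $B_j$, with weights $e^{-K_j}$ whose sum is at most one.

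Fix $\mu$ and $T$. Write $g=g_T^\star$, $A=A_T$ and $v=v_T$. We may assume $g\ge\ell+b>1$, since otherwise the claim follows from $c\ge0$.

The step $s$ has expected gain $sm-s^2E/2$, where $m=\mu^\top A\mu$ and $E=\|A\mu\|^2+v\le m+v$. The best step is $s^\star=\min(1,m/E)$, and it satisfies $(s^\star)^2E\le2g$.

Put $t=s^\star\sqrt{1+v}$. Then $t\le\sqrt{1+2g}$. We also have $t\ge1/2$. Indeed, if $s^\star<1/2$, then $m<v$ and $E<2v$, so $1\le g=(s^\star)^2E/2\le t^2$.

Take $k=\lceil2g\rceil$ and $i=\lfloor kt\rfloor\ge1$. The resulting step lies in $[(1-1/g)s^\star,s^\star]$. By concavity of the expected gain, the corresponding matrix $B_*$ satisfies

$$\mathbb E_\mu G(B_*y;\mu)\ge g-1,\qquad\|B_*\mu\|^2+\|B_*\|_F^2\le2g,\qquad K_*\le K_T+C\log(1+g). \tag{10}$$

**The audit.** Let $\omega\sim\mathcal N(0,I_n)$ be independent of $y$, and write $\mathbb E_\omega$ for integration over $\omega$ alone. Put

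$$z=y+\omega/3,\qquad p_j=\tfrac{10}9\operatorname{tr}B_j-\tfrac1{18}\operatorname{tr}B_j^2 .$$

Let $w=w(z)$ be a measurable minimizer, over probability vectors, of

$$\mathcal Q(w)=\tfrac14\Big\|z-\sum_jw_jB_jz\Big\|^2+\sum_jw_j\Big(\tfrac14\|z-B_jz\|^2+p_j+30K_j\Big).$$

A minimizer exists because $\mathcal Q$ is lower semicontinuous and $K_j\to\infty$, which makes its sublevel sets compact in $\ell^1$. Define

$$U=\sum_jw_jB_jz,\qquad u=\mathbb E_\omega U,\qquad W=\mathbb E_\omega\|U\|^2,$$

$$\widehat G=\mathbb E_\omega\langle y-3\omega,U\rangle-\tfrac12\|u\|^2 .$$

These expectations are finite because $\|U\|\le\|z\|$. Return $(u,\widehat G-8\sqrt{W\ell})$ if the second entry is positive, and $(0,0)$ otherwise.

**Validity.** The vector $\xi-3\omega\sim\mathcal N(0,10I_n)$ is independent of $z$, and hence of $U$. So $\langle\xi-3\omega,U\rangle=\sqrt{10}\,\|U\|N$, where $N$ is standard normal under the joint law of $(\xi,\omega)$. By Cauchy–Schwarz,

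$$|\widehat G-G(u;\mu)|=|\mathbb E_\omega\langle\xi-3\omega,U\rangle|\le\sqrt{10\,W\,\mathbb E_\omega N^2}.$$

Jensen's inequality gives $\mathbb E\exp(\mathbb E_\omega N^2/4)\le\sqrt2$. For $x\ge\log2$, it follows that $\mathbb E_\omega N^2\le6x$ with probability at least $1-e^{-x}$. On that event,

$$|\widehat G-G(u;\mu)|\le8\sqrt{Wx}. \tag{11}$$

Taking $x=\ell$ shows that the procedure is a $\delta$-audit.

**Comparison with $B_*$.** Put $\Delta_j=B_j-B_*$ and $D=\sum_jw_j\|\Delta_jz\|^2$. Optimality of $w$ along the segment to the vertex $e_*$ gives $\mathcal Q(e_*)\ge\mathcal Q(w)+\frac14\|U-B_*z\|^2$. Apply the identity

$$\sum_jw_j\|a-B_jz\|^2=\|a-U\|^2+\sum_jw_j\|B_jz-U\|^2$$

at $a=z$ and at $a=B_*z$. The result is

$$\tfrac12\|z-B_*z\|^2-\tfrac12\|z-U\|^2\ge\tfrac14D+\sum_jw_j\big(p_j-p_*+30K_j-30K_*\big). \tag{12}$$

Let $R=U-B_*z$ and $\eta=\xi+\frac13(I-B_*)\omega$. Then $\mathbb E_\omega R=u-B_*y$ and $\mu-B_*y=z-B_*z-\eta$. By Jensen's inequality,

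$$\begin{aligned}G(u;\mu)-G(B_*y;\mu)&\ge\mathbb E_\omega\big[\langle\mu-B_*y,R\rangle-\tfrac12\|R\|^2\big]\\&=\mathbb E_\omega\big[\tfrac12\|z-B_*z\|^2-\tfrac12\|z-U\|^2-\langle\eta,R\rangle\big].\end{aligned}$$

Define

$$X_j=\langle\eta,\Delta_jz\rangle-(p_j-p_*)-\tfrac18\|\Delta_jz\|^2 .$$

Inserting (12) yields

$$G(u;\mu)\ge G(B_*y;\mu)+\tfrac18\mathbb E_\omega D-30K_*-\mathbb E_\omega\sup_j(X_j-30K_j). \tag{13}$$

**The supremum.** Let $V_j=\|\Delta_j\mu\|^2+\|\Delta_j\|_F^2$. We have

$$\mathbb E\langle\eta,\Delta_jz\rangle=\tfrac{10}9\operatorname{tr}\Delta_j-\tfrac19\operatorname{tr}(B_*\Delta_j)=p_j-p_*+\tfrac1{18}\|\Delta_j\|_F^2 .$$

Also $\mathbb E\|\Delta_jz\|^2=\|\Delta_j\mu\|^2+\frac{10}9\|\Delta_j\|_F^2$. Together these give $\mathbb EX_j\le-V_j/12$.

Write $z-\mu=R_1\zeta$ and $\eta=R_2\zeta$, where $\zeta=(\xi,\omega)$. Both matrices have squared operator norm at most $10/9$. As a polynomial in $\zeta$, the variable $X_j$ has

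- quadratic part given by the symmetrization of $R_2^\top\Delta_jR_1-\frac18R_1^\top\Delta_j^2R_1$;
- linear coefficient $R_2^\top\Delta_j\mu-\frac14R_1^\top\Delta_j^2\mu$.

Since $\|\Delta_j\|_{\rm op}\le1$, the quadratic part has operator norm at most $\frac54$ and Frobenius norm at most $\frac54\|\Delta_j\|_F$. The linear coefficient has squared norm at most $2\|\Delta_j\mu\|^2$. Thus $\operatorname{Var}X_j\le4V_j$. Lemma B.1 with $\rho=5/2$ and $\lambda=1/30$ gives

$$\log\mathbb Ee^{X_j/30}\le-\frac{V_j}{360}+\frac{2V_j}{825}\le0 .$$

By Jensen's inequality,

$$\mathbb E\exp\Big\{\tfrac1{30}\mathbb E_\omega\sup_j(X_j-30K_j)\Big\}\le\sum_je^{-K_j}\le1 .$$

So $\mathbb E_\omega\sup_j(X_j-30K_j)\le30b$ with probability at least $1-\beta$.

**Size of the certificate.** By (10), the variance of $G(B_*y;\mu)$ is

$$\tfrac12\|B_*^2\|_F^2+\|(B_*-B_*^2)\mu\|^2\le2g .$$

Also $\|B_*y\|^2$ has mean at most $2g$ and variance at most $8g$. Recall that $b\le g$. By Lemma B.1, each of the bounds

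$$G(B_*y;\mu)\ge g-C\sqrt{gb},\qquad\|B_*y\|^2\le Cg$$

holds with probability at least $1-\beta$.

We have $\|R\|^2\le D$ and $\mathbb E_\omega\|B_*z\|^2=\|B_*y\|^2+\frac19\|B_*\|_F^2$. The second bound therefore implies $\sqrt W\le\sqrt{\mathbb E_\omega D}+C\sqrt g$.

Combine these estimates with (13), and with (11) at $x=b$. With probability at least $1-4\beta$,

$$c\ge g-30K_*-C\sqrt{g(\ell+b)}+\tfrac18\mathbb E_\omega D-16\sqrt{(\ell+b)\,\mathbb E_\omega D}.$$

The last two terms sum to at least $-512(\ell+b)\ge-512\sqrt{g(\ell+b)}$. By (10), $K_*\le K_T+C\sqrt g$. Replacing $\beta$ by $\beta/4$ completes the proof. □

## C SCOPE AND LIMITATIONS

**Model.** The audits use Gaussian noise with a known variance, whereas the unit-step update in (1) can be computed without knowing it. They certify fixed-design quadratic gain. They do not replace held-out certification of population risk under logistic loss.

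**Overlapping candidates.** Theorem 3.1(a) holds for every family. For strongly overlapping candidates, $K_T$ can overstate the search cost. The exact frontier is then the detection boundary of the family, by Proposition 2.1, and we give no closed form for it.

**Remaining constants.** When $K$ and $g$ are comparable and expected gain is the benchmark, the best worst-case certificate lies between $\frac12F(g,2K,2\ell)$ and $F(g,2K,2\ell)$ to first order. We have not closed this factor of two. The constant $30$ in Theorem 4.3 is not optimized.

**Computation.** The audits of Theorems 3.1 and 4.3 involve Gaussian integrals, and we do not analyze their numerical approximation. Proposition 4.2 needs only $y$, $A_Ty$ and $\operatorname{tr}A_T$.
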